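\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{A Characterisation of Gaussian Latent Position Network Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which Latent Variable Models for networks are Gaussian Latent Position Models. We give five inequalities, valid in every Latent Variable Model, between the densities of ten explicit graphs with at most $15$ nodes. When the connection probabilities are positive, all five are equalities if and only if the model is a degree-corrected Gaussian Latent Position Model, with arbitrary covariance and arbitrary, possibly infinite, dimension. No geometry or smoothness is assumed, and the equations contain no parameters. We deduce that the model of Rastelli, Friel and Raftery is determined by its distribution on $15$ nodes among positive models, and by its distribution on $341$ nodes among all Latent Variable Models, in every dimension and for all parameter values. One consequence is a consistent goodness-of-fit test that requires neither fitting the model nor choosing its dimension.
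\end{abstract}

\section{Introduction}
The ties in a network are often explained through unobserved attributes of its nodes. A Latent Variable Model (LVM) draws these attributes independently from some space, and links each pair of nodes with a probability that depends on their two attributes. The Latent Position Models (LPMs) of Hoff et al.\ (2002) make a much stronger claim: the attributes are points of a Euclidean space, usually normally distributed, and the probability of a tie decreases with distance. Nodal effects can be added to account for differences in sociability (Krivitsky et al.\ 2009).

Since the positions are never observed, this claim is usually assessed by comparing a few network statistics with their values under the model, as is done for other network models (Hunter et al.\ 2008). Rastelli et al.\ (2016) introduced the Gaussian LPM, for which the degree moments, the clustering coefficient and the path probabilities have closed forms, and used these to compare the model with social networks. Such formulas are necessary conditions. They leave open whether any finite collection of statistics can show that the latent space is really there.

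There is reason to doubt it. Krioukov (2016) argued that, among maximum entropy ensembles, homogeneous degrees and clustering imply geometry, but clustering alone does not (Aliakbarisani et al.\ 2025). Subgraph counts are used for estimation (Bickel et al.\ 2011), and to test unstructured models against specific alternatives (Bubeck et al.\ 2016; Gao and Lafferty 2017). Methods that select a latent geometry work within a given family of manifolds (Lubold et al.\ 2023).

In graph limit theory, an LVM that is determined by finitely many subgraph densities is called finitely forcible. Erd\H{o}s-R\'enyi graphs (Chung et al.\ 1989) and blockmodels (Lov\'asz and S\'os 2008) have this property. Lov\'asz and Szegedy (2011) found further examples, but showed that the property is rare: for instance, it fails for every model of finite rank that is not a blockmodel. Very complicated examples can be built for the purpose (Cooper et al.\ 2018), and Zhang (2026) has recently given a real-analytic one. In geometry, Carron and Tewodrose (2022) proved that a metric measure space whose heat kernel is Euclidean at all times is a Euclidean space.

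In this paper, we characterise an entire class of LPMs by finitely many equations that involve none of its parameters. The class consists of the Gaussian LPMs with any dimension, any covariance, and any distribution of multiplicative nodal effects. Among LVMs with positive connection probabilities, it is exactly the set of solutions of five equations between densities of graphs with at most $15$ nodes. The Euclidean structure, the form of the connection function and the normality of the positions are all conclusions.

It follows that the Gaussian LPM is finitely forcible, by a single family of graphs that serves for all dimensions and all parameter values. As far as we know, this was open even in dimension one. It also follows that the formulas for this model, which make sense for any real dimension, can be realised only when the dimension is an integer.

Section \ref{sec:models} defines the models, and Section \ref{sec:results} states the main results. Section \ref{sec:realised} applies them to goodness-of-fit testing and to Exponential Random Graph Models. Section \ref{sec:conclusions} discusses what remains open. The longer proofs are collected in the Appendix.

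\section{Latent Variable Network Models}\label{sec:models}
\subsection{Notation and model assumptions}
Graphs are simple and undirected. Equalities between functions hold almost everywhere unless stated otherwise.

\paragraph{A1.} An LVM consists of a standard probability space $(\Z,p)$ and a symmetric measurable function $r:\Z^2\to[0,1]$. The nodes receive independent latent variables $X_1,\dots,X_n$ with law $p$. Given these, nodes $i$ and $j$ are linked with probability $r(X_i,X_j)$, independently over pairs. We write $r_x=r(x,\cdot)$.

\paragraph{A2.} The LVM is positive, that is, $r>0$ almost everywhere.

\medskip\noindent
Any model specified through a logistic, probit or logarithmic link satisfies \textbf{A2}.

\paragraph{A3.} In the Gaussian LPM, there is a map $z:\Z\to\mathbb{R}^d$ with law $\mathcal N(0,\gamma I_d)$ such that
\begin{equation}
r(x,y)=\tau\exp\left\{-\frac{|z(x)-z(y)|^2}{2\varphi}\right\},
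\end{equation}
where $\gamma,\varphi>0$ and $0<\tau\le1$. Only the ratio $\rho=\gamma/\varphi$ of the two scales is identifiable.

\subsubsection{Extensions of the Gaussian LPM}
\paragraph{A4.} In the degree-corrected Gaussian LPM, there are measurable maps $\eta:\Z\to(0,1]$ and $z:\Z\to\mathcal H$, where $\mathcal H$ is a separable Hilbert space of dimension $0\le d\le\infty$, such that
\begin{equation}\label{dc}
r(x,y)=\eta(x)\eta(y)\exp\left\{-\tfrac12|z(x)-z(y)|^2\right\}.
\end{equation}
Write $M_j=\int\eta^j\,dp$, and let $Q_j$ be the law of $z$ under $\eta^jp/M_j$. We require $Q_1,\dots,Q_5$ to be one and the same centred Gaussian measure $Q$.

\paragraph{A5.} Equation \eqref{dc} holds, $z$ is a centred Gaussian vector under $p$, and $\eta$ is independent of $z$.

\medskip\noindent
After rescaling $z$, \textbf{A3} is the case of \textbf{A5} with $\eta=\sqrt\tau$ and covariance $\rho I_d$. In turn, \textbf{A5} implies \textbf{A4}, which asks for independence only as far as five moments of $\eta$ can detect it. These nodal effects are additive on the scale of the link, as in Krivitsky et al.\ (2009). They differ from the random bandwidths of Rastelli et al.\ (2016).

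\subsection{Subgraph densities}
For a graph $H$ with $v(H)$ nodes and $e(H)$ edges, the probability that all of its edges are present is
\begin{equation}
t(H)=\int\prod_{ij\in E(H)}r(x_i,x_j)\prod_i p(dx_i).
\end{equation}
Knowing $t(H)$ whenever $v(H)\le m$ is the same as knowing the distribution of the network on $m$ nodes. If the variables of some mutually non-adjacent nodes, called roots, are held fixed, we call the resulting function a rooted density.

Under \textbf{A3}, a Gaussian integral gives
\begin{equation}\label{det}
t(H)=\tau^{e(H)}\det(I+\rho L_H)^{-d/2},
\end{equation}
where $L_H$ is the Laplacian matrix of $H$. Stars and triangles give the degree moments and the clustering coefficient found by Rastelli et al.\ (2016).

\section{Theoretical results}\label{sec:results}
\subsection{Properties of common neighbours}
For tuples $\x=(x_1,\dots,x_j)$ and $\y=(y_1,\dots,y_j)$, define
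\begin{align}
N(\x)&=\int\prod_i r(x_i,u)\,p(du),\\
\Theta(\x;\y)&=\iint r(u,u')\prod_i r(x_i,u)\,r(y_i,u')\,p(du)\,p(du').
\end{align}
Thus $N(\x)$ is the probability that a random node is a common neighbour of $\x$. The ratio
\[
\mathcal C(\x;\y)=\frac{\Theta(\x;\y)}{N(\x)N(\y)}
\]
is the probability that a random common neighbour of $\x$ is linked to a random common neighbour of $\y$. We consider three properties:
\begin{itemize}
\item \textbf{P1:} For each $j=1,2,3$, the quantity $\mathcal C(\x;\x)$ does not depend on $\x\in\Z^j$.
\item \textbf{P2:} The quantity $\mathcal C(\x,y;\x,y')$ does not depend on $\x\in\Z^3$.
\item \textbf{P3:} The function $\log N(x_1,x_2,x_3,x_4)$ is a sum of terms that each involve at most two of its arguments.
\end{itemize}
For $j=1$, \textbf{P1} says that the local clustering coefficient is constant. Property \textbf{P2} is a network version of the fact that the segment joining the midpoints of two sides of a triangle depends only on the third side.

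These properties can be read from subgraph densities. Let $\x'$ be $\x$ with $x_1$ replaced by $x_1'$, and consider the functions $f_i$ in Table \ref{table}. Let $f_i^*$ be $f_i$ with $x_1$ and $x_1'$ exchanged. Each $f_i$ is the rooted density of a graph $F_i$ that has four non-root nodes: one for each factor $N$, and two adjacent ones for a factor $\Theta$.

\begin{table}[htb]
\centering\small
\caption{The five rooted densities.}\label{table}
\begin{tabular}{clcc}\toprule
$i$ & $f_i$ & Property & $v(H_i)$\\\midrule
$1,2,3$ & $\Theta(\x;\x)\,N(\x')^2$, with $\x\in\Z^i$ & \textbf{P1} & $9+i$\\
$4$ & $\Theta(\x,y;\x,y')\,N(\x',y)\,N(\x',y')$, with $\x\in\Z^3$ & \textbf{P2} & $14$\\
$5$ & $N(x_1,x_2,x_3,y)\,N(x_1,x_2',x_3',y)\,N(x_1',x_2,x_3',y)\,N(x_1',x_2',x_3,y)$ & \textbf{P3} & $15$\\\bottomrule
\end{tabular}
\end{table}

Let $H_i$ be the graph obtained by gluing two copies of $F_i$ along their roots. Let $H_i^*$ be obtained in the same way, after exchanging the roots $x_1$ and $x_1'$ in one copy. The two graphs have the same numbers of nodes and edges, and in every LVM
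\begin{equation}\label{square}
t(H_i)-t(H_i^*)=\frac12\int(f_i-f_i^*)^2\ \ge\ 0.
\end{equation}
Our main result identifies the case of equality.

\begin{theorem}\label{thm1}
Under \textbf{A1} and \textbf{A2}, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $t(H_i)=t(H_i^*)$ for $i=1,\dots,5$.
\item[(ii)] Properties \textbf{P1}-\textbf{P3} hold.
\item[(iii)] The model is a degree-corrected Gaussian LPM, that is, \textbf{A4} holds.
\end{enumerate}
\end{theorem}

Appendix \ref{proof1} contains the proof. The difficulty is that \textbf{P3} only says that the functions $r_x$ have the fourth moments of a log-normal process, and a log-normal law is not determined even by all of its moments. Property \textbf{P2} shows that the closed span of the $r_x$ is stable under multiplication by bounded functions of their ratios. This turns the fourth moments into a group of translations. The symmetry and boundedness of $r$ then provide a contraction of this group, which forces its closure to be a vector space.

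\begin{remark}
No finite list of densities can separate \textbf{A5} from \textbf{A4}. Under \eqref{dc}, graphs of maximum degree $J$ only involve the first $J$ conditional moments of $\eta$ given $z$. If $\eta$ is uniform, these moments are unchanged when its conditional density is perturbed by a small $z$-dependent multiple of the shifted Legendre polynomial of degree $J+1$.
\end{remark}

\subsection{Vanishing connection probabilities}
Positivity can itself be deduced from subgraph densities, at the price of larger graphs. Call an LVM connected if $\Z$ cannot be split into two sets of positive measure between which $r$ vanishes.

\begin{theorem}\label{thm2}
There are three further pairs of graphs $(H_i,H_i^*)$, $i=6,7,8$, with at most $341$ nodes, with the following properties. Under \textbf{A5}, $t(H_i)=t(H_i^*)$ for $i=1,\dots,8$. Conversely, a connected LVM that has positive triangle density and satisfies these eight equations satisfies \textbf{A2} and \textbf{A4}.
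\end{theorem}

The graphs are constructed, and the theorem is proved, in Appendix \ref{proof2}.

\subsection{Identification of the Gaussian LPM}
We can now give a converse to \eqref{det}.

\begin{theorem}\label{thm3}
Let $0<\tau\le1$, $\rho>0$ and $d>0$ be real numbers. Suppose that an LVM satisfies \eqref{det} for every graph with at most $341$ nodes. Then $d$ is an integer, and the model is the Gaussian LPM \textbf{A3} with parameters $d$, $\tau$ and $\gamma/\varphi=\rho$. Under \textbf{A2}, graphs with at most $15$ nodes suffice.
\end{theorem}

See Appendix \ref{proof3} for the proof. We do not claim that $15$ or $341$ is optimal.

\begin{remark}
Any $15$ points of a Hilbert space fit in $\mathbb{R}^{14}$, so for large $d$ the dimension is not being detected through relations between distances. It is detected through their distribution, and this is why the number of nodes need not grow with $d$.
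\end{remark}

\section{Properties of realised networks}\label{sec:realised}
\subsection{Goodness of fit}
Given an observed network on $n\ge15$ nodes, let $\hat t(H)$ be the proportion of injective maps from the nodes of $H$ to the observed nodes that send edges to edges. Define
\[
\hat\Psi=\sum_{i=1}^5\{\hat t(H_i)-\hat t(H_i^*)\}.
\]

\begin{corollary}
The test that rejects when $\hat\Psi>150\sqrt{\log(1/\alpha)/(2n)}$ has level at most $\alpha$ under every model satisfying \textbf{A4}. Under any other fixed positive LVM, the probability that it does not reject tends to zero exponentially fast in $n$.
\end{corollary}

\begin{proof}
By \eqref{square} and Theorem \ref{thm1}, the mean of $\hat\Psi$ is zero in the first case and a positive constant in the second. The network is a function of $n$ independent variables, the $j$th consisting of $X_j$ and the uniform variables that decide the edges $ij$ with $i<j$. Changing one of them alters only edges at one node, so it changes each $\hat t$ by at most $15/n$. By the bounded differences inequality, each tail of $\hat\Psi-\E\hat\Psi$ beyond $s$ has probability at most $\exp(-2ns^2/150^2)$.
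\end{proof}

The threshold is very conservative. Its interest is that one statistic, computed without positions, parameters or a dimension, detects every positive alternative.

\subsection{Exponential Random Graph Models}
Many Exponential Random Graph Models degenerate to Erd\H{o}s-R\'enyi graphs (Chatterjee and Diaconis 2013), and Rastelli et al.\ (2016) contrast them with LPMs for this reason. By a standard compactness argument, Theorem \ref{thm3} implies that one fixed exponential family has every Gaussian LPM as a limit.

Let $t(H,G)$ be the proportion of all maps from the nodes of $H$ to those of a graph $G$ that send edges to edges. Let $t_0(H)$ be the densities of a Gaussian LPM, and put
\[
U(G)=\sum_{v(H)\le341}\{t(H,G)-t_0(H)\}^2 .
\]
The square $t(H,G)^2$ is the density of two disjoint copies of $H$. Hence $U$ is an affine function of a list of densities, and this list does not depend on $d$, $\tau$ or $\rho$.

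\begin{corollary}
If a sequence of graphs satisfies $U(G_n)\to0$, then $t(H,G_n)\to t_0(H)$ for every $H$. The same convergence holds in probability if $G_n$ is a random graph on $n$ nodes with probabilities proportional to $\exp\{-\beta_nn^2U(G)\}$, where $\beta_n\to\infty$.
\end{corollary}

\begin{proof}
Along any subsequence on which all densities converge, the limits are the densities of an LVM (Lov\'asz and Szegedy 2006). Theorem \ref{thm3} identifies this LVM. For the second statement, samples from the Gaussian LPM show that $\min U\to0$, where the minimum is over graphs on $n$ nodes. Moreover, $\Pr(U>\min U+\delta)\le2^{n^2/2}e^{-\beta_nn^2\delta}$ for every $\delta>0$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
The hypothesis that a network comes from a degree-corrected Gaussian LPM concerns an unobserved space of unknown dimension. We have shown that, for positive LVMs, it is equivalent to five equations between the probabilities of small subgraphs. For the Gaussian LPM itself, agreement on a fixed number of nodes implies agreement on any number of nodes.

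Our arguments are qualitative. They do not bound the distance from the model in terms of the differences in \eqref{square}, and such a bound would be needed to describe the power of the test against close alternatives. A less conservative calibration would also be needed in applications. We do not know whether the Logistic LPM, or models whose positions follow a Gaussian mixture, can be characterised in a similar way.

\appendix
\section{Appendix: proofs}
\subsection{Preliminaries}
A subset of a Hilbert space is called total if its linear span is dense. We use three standard facts about Gaussian measures (Bogachev 1998, Chapter 2).
\begin{itemize}
\item \textbf{G1:} A Gaussian vector in a separable Hilbert space has a mean in that space and a trace class covariance.
\item \textbf{G2:} Let $\xi$ be a sequence of independent standard normal variables. Shifts by $a\in\ell^2$ preserve null sets. For measurable $f$, the variable $f(\xi+a)$ is continuous in probability as a function of $a$. If $f$ is invariant under every such shift, it is almost surely constant.
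\item \textbf{G3:} Two Gaussian measures on a separable Hilbert space are either equivalent or mutually singular.
\end{itemize}
The following lemma is used twice to pass from moments to distributions.

\begin{lemma}\label{third}
Let $(k_y)_{y\in Y}$ and $(k'_y)_{y\in Y}$ be nonnegative functions in $L^3(\mu)$ and $L^3(\mu')$, such that
\[
\int k_{y_1}k_{y_2}k_{y_3}\,d\mu=\int k'_{y_1}k'_{y_2}k'_{y_3}\,d\mu'\qquad\text{for all }y_1,y_2,y_3\in Y .
\]
Fix $u_1,\dots,u_m\in Y$. Put $S=\sum_ik_{u_i}$ and $s_i=k_{u_i}/S$, and let $\mathcal W$ be the closed span of all the $k_y$ in $L^2(S\mu)$. Define $S'$, $s_i'$ and $\mathcal W'$ likewise. If $s_i\mathcal W\subset\mathcal W$ and $s_i'\mathcal W'\subset\mathcal W'$ for all $i$, then the image of $S^3\mu$ under $s=(s_1,\dots,s_m)$ equals the image of $S'^3\mu'$ under $s'$.
\end{lemma}

\begin{proof}
The map $k_y\mapsto k'_y$ preserves inner products. It therefore extends to a unitary $V:\mathcal W\to\mathcal W'$, and $VS=S'$. Since $\ip{s_ik_y}{k_{y'}}=\int k_{u_i}k_yk_{y'}\,d\mu$, and both spaces are invariant, we have $Vs_i=s_i'V$. Hence $\ip{P(s)S}{S}=\ip{P(s')S'}{S'}$ for every polynomial $P$. The two image measures on $[0,1]^m$ thus have the same moments, so they are equal.
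\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{proof1}
\paragraph{Equivalence of (i) and (ii).}
Following Lov\'asz and Szegedy (2011, Section 2.4), give $\Z$ the separable pseudometric $\|r_x-r_y\|_{L^1(p)}$. Let $\Omega$ be the set of $x$ such that $r_x>0$ almost everywhere and every ball around $x$ has positive measure. Then $p(\Omega)=1$. Rooted densities are Lipschitz in this pseudometric. Consequently, an identity between them that holds almost everywhere holds for all tuples from $\Omega$, including tuples with repetitions.

By \eqref{square}, statement (i) says that $f_i=f_i^*$ on $\Omega$, where $N>0$. Changing one coordinate of $\x$ at a time, we see that the first four identities are \textbf{P1} and \textbf{P2}. The fifth says that the mixed differences of $\log N$ in any three of its four arguments vanish. Expanding $\log N$ in mixed differences around $(o,o,o,o)$, for some $o\in\Omega$, shows that this is \textbf{P3}.

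\paragraph{Statement (iii) implies (ii).}
Let $Q$ have covariance $\Sigma$, and put $\Sigma_j=\Sigma(I+j\Sigma)^{-1}$. Write $z_i=z(x_i)$ and $\zeta=z_1+\dots+z_j$. Completing the square gives
\begin{equation}\label{complete}
\prod_{i=1}^je^{-|u-z_i|^2/2}\,Q(du)=\frac{\exp\{\frac12\ip{\zeta}{\Sigma_j\zeta}-\frac12\sum_i|z_i|^2\}}{\det(I+j\Sigma)^{1/2}}\ \mathcal N(\Sigma_j\zeta,\Sigma_j)(du).
\end{equation}
Now $N(\x)$ is $M_j\prod_i\eta(x_i)$ times the mass of this measure, which proves \textbf{P3}. For $j\le4$ we also obtain $\mathcal C(\x;\y)=(M_{j+1}/M_j)^2\,\E e^{-|D|^2/2}$, where $D$ is Gaussian with covariance $2\Sigma_j$ and mean $\Sigma_j\sum_i\{z(x_i)-z(y_i)\}$. This proves \textbf{P1} and \textbf{P2}.

\medskip
The main part of the remaining implication is the following.

\begin{proposition}\label{core}
Assume \textbf{A1}, \textbf{A2}, \textbf{P2} and \textbf{P3}, and fix $o\in\Omega$. Then \eqref{dc} holds, with $Q_4=Q_5$ a centred Gaussian measure of full support. Up to null sets, $z$ generates the same $\sigma$-field $\F$ as the ratios $r_y/r_o$, $y\in\Omega$.
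\end{proposition}

\begin{proof}
Let $T$ be the integral operator with kernel $r$ on $L^2(p)$, and let $\V$ be the closure of its range. Then $\V=(\ker T)^\perp$, and the functions $r_y$, $y\in\Omega$, form a total subset of $\V$. All $\sigma$-fields below are completed.

\paragraph{Step 1: $\V$ is invariant under multiplication by $L^\infty(\F)$.}
For a bounded function $q>0$, the operator $f\mapsto T(qf)$ maps $\V$ onto a dense subspace of $\V$. Indeed, if $h\in\V$ is orthogonal to the image, then taking $f=Th$ gives $\int q(Th)^2dp=0$, so $h=0$. This operator therefore maps total subsets of $\V$ to total subsets.

For $\x\in\Omega^3$, put $q_\x=r_{x_1}r_{x_2}r_{x_3}$. By \textbf{P2}, the function $R_y=\mathcal C(\x,\cdot\,;\x,y)$ does not depend on $\x$. It takes values in $[0,1]$, and by definition
\begin{equation}\label{thales}
T\big(q_\x T(q_\x r_y)\big)=N(\x,y)\,R_y\,Tq_\x .
\end{equation}
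Hence $R_yTq_\x\in\V$. The functions $Tq_\x$ are total in $\V$, so $R_y\V\subset\V$. By the monotone class theorem, $\V$ is invariant under $L^\infty(\mathcal R)$, where $\mathcal R$ is the $\sigma$-field generated by the $R_y$.

Now fix $\x$. As $y$ varies, the left sides of \eqref{thales} are total in $\V$. So every element of $\V$ is the product of $Tq_\x$ and an $\mathcal R$-measurable function. In particular $r_y/r_o$ is $\mathcal R$-measurable, and $\F\subset\mathcal R$.

\paragraph{Step 2: tilting is translation.}
Let $\pi=r_o^4\,p/N(o,o,o,o)$, and let $\E$ denote expectation under $\pi$. Let $k_y$ be the multiple of $r_y/r_o$ with mean one, so that $k_o=1$. Put $c(x,y)=\log\E k_xk_y$. This function is continuous, and $c(o,\cdot)=0$. Property \textbf{P3} becomes
\[
\E\,k_{x_1}k_{x_2}k_{x_3}k_{x_4}=\exp\sum_{i<j}c(x_i,x_j).
\]
Fix $x\in\Omega$. It follows that the functions $k'_y=e^{-c(x,y)}k_y$ have the same third moments under $\mu'=k_x\pi$ as the $k_y$ have under $\mu=\pi$.

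We apply Lemma \ref{third} with $u_1=o$ and arbitrary $u_2,\dots,u_m$. The functions $Sr_o^2$ and $S'r_or_x$ are bounded, so division by $r_o$ is a bounded map from $L^2(p)$ to $L^2(S\mu)$ and to $L^2(S'\mu')$. Thus $\mathcal W$ and $\mathcal W'$ are closures of $\V/r_o$, and Step 1 gives the required invariance. Since $S=1/s_1$ and $k_{u_i}=s_i/s_1$, and likewise with primes, the lemma shows that the process $(k'_y)$ has the same law under $k_x\pi$ as $(k_y)$ has under $\pi$.

Put $g_y=\log k_y+c(y,y)/2$. For every measurable $\psi\ge0$, we have just proved the identity
\begin{equation}\label{cm}
\E\Big[e^{\sum_xn_xg_x}\,\psi(g)\Big]=e^{\frac12\sum_{x,y}n_xn_yc(x,y)}\ \E\,\psi\Big(g+\sum_xn_xc(x,\cdot)\Big)
\end{equation}
when one coefficient $n_x$ is $1$ and the others are $0$. The finitely supported vectors $(n_x)$ for which \eqref{cm} holds for all $\psi$ form a group. For a sum, apply the identity twice. For a negative, apply it to the function $e^{-\sum n_xg_x}\psi(g-\sum n_xc(x,\cdot))$. So \eqref{cm} holds for all finitely supported integer vectors.

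Take $\psi=1$ and use $\E e^X\,\E e^{-X}\ge1$. This shows that $c$ is nonnegative definite on integer vectors, and hence on real vectors. Write $c(x,y)=\ip{v_x}{v_y}$, where the vectors $v_y$ are total in a separable Hilbert space $\mathcal H$. They depend continuously on $y$, and $v_o=0$.

Let $\Gamma$ be the additive group generated by the $v_y$. For $a=\sum n_yv_y\in\Gamma$, put $\xi_a=\sum n_yg_y$. Then
\begin{equation}\label{mgf}
\E e^{\pm\xi_a}=e^{|a|^2/2},\qquad\text{and so}\qquad\E\xi_a^2\le2\big(e^{|a|^2/2}-1\big).
\end{equation}
It follows that $\xi_a$ is well defined, is additive in $a$, and is almost surely constant only when $a=0$. The map $a\mapsto\xi_a\in L^2(\pi)$ extends continuously to the closure $\bar\Gamma$, and \eqref{mgf} persists by uniform integrability.

\paragraph{Step 3: $\bar\Gamma=\mathcal H$.}
For $a\in\Gamma$, put $\pi_a=e^{\xi_a-|a|^2/2}\pi$. By \eqref{cm}, we can couple $w\sim\pi$ and $w'\sim\pi_a$ so that, almost surely,
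\[
g_y(w')=g_y(w)+\ip a{v_y}
\]
for all $y$ in a countable dense subset of $\Omega$. By continuity in probability, this holds almost surely for each $y\in\Omega$. In particular, $\xi_b(w')=\xi_b(w)+\ip ab$ for $b\in\Gamma$.

Define $\beta(w,y)=\log r(w,y)-\log r(o,w)-\log r(o,y)$. By Fubini's theorem, almost surely,
\begin{equation}\label{beta}
\beta(w',y)=\beta(w,y)+\ip a{v_y}\qquad\text{for almost every }y.
\end{equation}
We now read \eqref{beta} as an identity between functions of $y$. Since $\beta(w,\cdot)-g_w$ is constant, it says that $\xi_{v_{w'}-v_w}(y)-\ip a{v_y}$ is constant. At most one element of $\Gamma$ can play the role of $v_{w'}-v_w$ here. So $v_{w'}-v_w$ is almost surely a fixed element $Ba\in\Gamma$, the map $B:\Gamma\to\Gamma$ is additive, and
\begin{equation}\label{dual}
\ip a{v_y}=\xi_{Ba}(y)+\text{constant}\qquad\text{for almost every }y.
\end{equation}
Apply \eqref{dual} with $b$ in place of $a$, at $y=w'$ and at $y=w$. Subtracting gives $\ip b{Ba}=\ip{Bb}a$.

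Next we bound $B$. Since $r\le1$,
\[
I=\iint e^{4\beta}\,d\pi\,d\pi=N(o,o,o,o)^{-2}\iint r^4\,dp\,dp<\infty .
\]
Take independent couplings $(w,w')$ for $a$ and $(y,y')$ for $b$. Using \eqref{beta} twice,
\[
\beta(w',y')=\beta(w,y)+\ip a{v_y}+\ip b{v_w}+\ip a{Bb}.
\]
Also $(d\pi/d\pi_a)(w')=e^{-\xi_a(w)-|a|^2/2}$, and similarly for $y'$. Computing $I$ from $(w',y')$ therefore gives
\[
I=\exp\Big\{4\ip a{Bb}-\tfrac12|a|^2-\tfrac12|b|^2\Big\}\iint e^{4\beta+X}\,d\pi\,d\pi,
\]
where $X=4\ip a{v_y}+4\ip b{v_w}-\xi_a(w)-\xi_b(y)$. Replacing $(a,b)$ by $(-a,-b)$ changes only the sign of $X$. Average the two identities and use $\cosh X\ge1$. This yields $8\ip a{Bb}\le|a|^2+|b|^2$, and rational scaling gives $|\ip a{Bb}|\le|a||b|/4$ on the rational span of $\Gamma$. Hence $B$ extends to a self-adjoint operator on $\mathcal H$ with $\|B\|\le1/4$. By continuity, \eqref{dual} holds for all $a\in\bar\Gamma$.

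Let $a\in\Gamma$. The vectors $a_m=(1-2B^2)^ma$ lie in $\Gamma$, and they converge to the projection $a_\infty$ of $a$ on $\ker B$. By \eqref{dual}, the continuous function $y\mapsto\ip{a_\infty}{v_y}$ is constant almost everywhere, and hence on all of $\Omega$. It vanishes at $o$, so $a_\infty=0$. As $\Gamma$ is total, $B$ is injective.

The polynomial $\{1-(1-2s^2)^m\}/2$ has integer coefficients, so $(a-a_m)/2\in\Gamma$. Letting $m\to\infty$ gives $a/2\in\bar\Gamma$. (Approximation by integer polynomials in this way goes back to P\'al 1914.) A closed subgroup that is stable under halving is a linear subspace, so $\bar\Gamma=\mathcal H$.

The map $a\mapsto\xi_a$ is now linear on $\mathcal H$, and \eqref{mgf} shows that $\xi_a\sim\mathcal N(0,|a|^2)$. By \eqref{dual}, when $y\sim\pi$ the vector $v_y$ is Gaussian with covariance $B^2$. By \textbf{G1}, $B$ is compact. Choose an orthonormal eigenbasis $(e_k)$, with eigenvalues $\theta_k\ne0$, and identify $\mathcal H$ with the corresponding sequence space. The variables $\xi_k=\xi_{e_k}$ are independent standard normal variables that generate $\F$. Write $\xi=(\xi_k)$.

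\paragraph{Step 4: the connection function.}
The function $\beta$ is $\F$-measurable in each variable separately. It is therefore $\F\otimes\F$-measurable up to a null set, as one sees by conditioning $\arctan\beta$ in each variable in turn. Put $\alpha=\E[r_o\mid\F]$. The conditional expectation of $r$ given $\F\otimes\F$, under $\pi\otimes\pi$, is
\[
\bar r(w,y)=\alpha(w)\alpha(y)e^{\beta(w,y)}\in(0,1].
\]
We regard $\bar r$ as a function of two independent copies $\xi$ and $\xi'$.

A random common neighbour of $(x,o,o,y)$ has law $\pi_{v_x+v_y}$. This law shifts $\xi$ by $v_x+v_y$ and leaves conditional laws given $\F$ unchanged. Comparing $\x=(x,o,o)$ with $\x=(o,o,o)$ in \textbf{P2}, we find that
\[
\bar r(\xi+v_x,\xi'+v_x)-\bar r(\xi,\xi')
\]
is orthogonal to $k_y\otimes k_{y'}$ for all $y,y'\in\Omega$. By Step 1, $\V/r_o$ contains $L^\infty(\F)$, so the $k_y$ are total in $L^2(\F,\pi)$. The difference therefore vanishes. Thus $\bar r$ is invariant when both arguments are shifted by the same element of $\Gamma$, and, by \textbf{G2}, by the same element of $\mathcal H$.

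Put $\Lambda=\log\bar r\le0$, and let $a\in\Gamma$. By \eqref{beta} and \eqref{dual}, the expression
\[
\Lambda(\xi+a,\xi')-\Lambda(\xi,\xi')+\xi_{Ba}-\xi'_{Ba}
\]
is a function of $\xi$ alone. It is invariant under simultaneous shifts, so by \textbf{G2} it is a constant $C_a$. Shifting first one argument and then the other by $a$, and using the symmetry of $\Lambda$, gives $2C_a+\ip a{Ba}=0$. Hence
\[
\Lambda(\xi+a,\xi')=\Lambda(\xi,\xi')-\xi_{Ba}+\xi'_{Ba}-\tfrac12\ip a{Ba}.
\]
By continuity, this holds for every $a\in\mathcal H$. Consequently
\[
\Lambda_m=\Lambda+\frac12\sum_{k\le m}\theta_k(\xi_k-\xi_k')^2
\]
does not depend on the first $m$ coordinates of $\xi$ or of $\xi'$. Since $\Lambda\le0$, taking $|\xi_k-\xi'_k|$ large shows that $\theta_k>0$. Taking these differences small shows that $\Lambda_m\le0$. So $\Lambda_m$ increases to a finite limit, which is a constant $\log\kappa$ by Kolmogorov's zero-one law. In particular, $\sum_k\theta_k<\infty$.

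Set $z=(\sqrt{\theta_k}\,\xi_k)$ and $\eta=\sqrt\kappa\,r_o/\alpha$. Then \eqref{dc} holds, $z$ generates $\F$, and $\E[\eta\mid z]=\sqrt\kappa$. Moreover, $\eta\le1$. Otherwise, for some $\delta>0$, there would be sets of positive measure on which $\eta>1+\delta$ and $z$ varies arbitrarily little, contradicting $r\le1$.

\paragraph{Step 5: the latent distribution.}
Choose $x\in\Omega$ such that \eqref{dc} holds for almost every $y$. The probability measure proportional to $r_x^4\,p$ is $\pi_{4v_x}$. Under it, the coordinates of $z$ are independent and normal, and $\eta$ has conditional mean $\sqrt\kappa$ given $z$. The finite measure $\eta^4p$ is proportional to $e^{2|z-z(x)|^2}\pi_{4v_x}$. This weight is a product of exponentials of quadratics in the separate coordinates. So the coordinates remain independent, normal and nondegenerate under $Q_4$. The weight is a function of $z$, so the conditional mean of $\eta$ is unchanged, and $Q_5=Q_4$. Finally, subtract from $z$ the mean of $Q_4$.
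\end{proof}

\paragraph{Statement (ii) implies (iii).}
Apply Proposition \ref{core}, and put $Q=Q_4$. Suppose that $1\le j\le3$ and $Q_{j+1}=Q$. By \eqref{complete}, for $\x\in\Z^j$ the function $\Theta(\x;\x)^{1/2}$ is proportional to
\[
\prod_i\eta(x_i)\int\prod_ie^{-|u-z_i|^2/2}\,Q(du).
\]
The function $N(\x)$ is proportional to the same expression with $Q_j$ in place of $Q$. By \textbf{P1}, the two integrals are proportional for $Q$-almost all $z_1,\dots,z_j$, and hence for all of them, by continuity. Take $z_2=\dots=z_j=0$. Then $e^{-j|u|^2/2}Q_j$ and $e^{-j|u|^2/2}Q$ have proportional Laplace transforms, so $Q_j=Q$. Applying this for $j=3,2,1$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm2}}\label{proof2}
We no longer assume \textbf{A2}. Define $T$ and $\V$ as before, and put
\[
\omega(x)=\|Tr_x\|_2^2,\qquad\phi_x=Tr_x/\sqrt{\omega(x)},\qquad K(x,y)=\ip{\phi_x}{\phi_y}^2,
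\]
where the last two are defined on $\{\omega>0\}$. Let $N_K$ and $\Theta_K$ be the analogues of $N$ and $\Theta$ for the kernel $K$ and the measure $\omega^5p$. Put
\[
J(x_1,x_2,x_3,y)=\int K_{x_1}K_{x_2}K_{x_3}\,r_y\,\omega^3\,dp .
\]
Let $f_6$ be $f_4$ with $(N_K,\Theta_K)$ in place of $(N,\Theta)$. Let $f_8$ be $f_5$ with $J$ in place of $N$. Finally, let
\[
f_7=N_K(x_1,y_1,y_2,y_3)^3\prod_{i=1}^3N_K(x_1',y_i,y_i,y_i).
\]

The function $\omega(x)$ is the rooted density of a $4$-cycle through $x$. The function $\omega(x)K(x,y)\omega(y)$ is the rooted density of two internally disjoint paths of length four from $x$ to $y$. Every integration variable above carries at least as many factors $\omega$ as factors $K$. So $f_6$, $f_7$ and $f_8$ become rooted densities of simple graphs after multiplication by powers of $\omega$ at the roots, and these powers are the same at $x_1$ and $x_1'$.

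Define $H_i$ and $H_i^*$ by gluing, as before. By \eqref{square}, $t(H_i)=t(H_i^*)$ if and only if $f_i=f_i^*$. Factors $N_K$, $\Theta_K$ and $J$ contribute $28$, $56$ and $19$ non-root nodes respectively. Hence the three pairs have $230$, $341$ and $159$ nodes.

Under \textbf{A5}, diagonalise the covariance of $z$. Integrating coordinate by coordinate gives $K(x,y)=\exp\{-\sum_k\kappa_k(z_k(x)-z_k(y))^2\}$, with bounded $\kappa_k\ge0$. It also shows that the coordinates of $z$ are independent and normal under the normalised measures $\omega^5p$ and $r_y\omega^3p$. The computation \eqref{complete} then shows that $N_K$ and $\Theta_K$ satisfy \textbf{P2} and \textbf{P3}, and that $\log J$ has no term involving all of $x_1,x_2,x_3$. These facts give $f_i=f_i^*$ for $i=6,7,8$. The first five equations follow from Theorem \ref{thm1}.

The converse follows from Theorem \ref{thm1} and the next result.

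\begin{proposition}\label{components}
Suppose that $f_i=f_i^*$ for $i=6,7,8$. Then, apart from a set of points with $r_x=0$, the space $\Z$ splits into countably many components between which $r$ vanishes. Each component either has $r>0$ almost everywhere, or is bipartite.
\end{proposition}

\begin{proof}
Let $\mu$ be the image of $\omega^5p$ under $\phi$, and let $\mathcal X\subset L^2(p)$ be its support. On $\mathcal X$, the kernel $K$ is continuous and nonnegative definite, and it takes values in $[0,1]$. Since the elements of $\mathcal X$ are nonnegative unit vectors, $K(x,y)=1$ exactly when $x=y$. By continuity, the identities for $f_6$ and $f_7$ hold everywhere on $\mathcal X$. Let $T_K$ be the integral operator with kernel $K$ on $L^2(\mu)$, and put $A_x=\{K_x>0\}$.

\paragraph{Step 1: for each $o\in\mathcal X$, the functions $K_y$, $y\in A_o$, are total in $L^2(A_o,\mu)$.}
For $x,y\in A_o$, the number $n(x,y)=N_K(x,o,o,y)$ is positive, because the integrand is positive near $o$. By the identity for $f_6$, the function
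\[
R(y,y')=\frac{\Theta_K(x,o,o,y;x,o,o,y')}{n(x,y)\,n(x,y')},\qquad y,y'\in A_o,
\]
does not depend on $x\in A_o$. It is symmetric, continuous and bounded by $1$.

For $h\in L^2(A_o,\mu)$, the following three conditions are equivalent:
\begin{enumerate}
\item[(a)] $T_Kh=0$ on $A_o$;
\item[(b)] $T_Kh=0$ on $\mathcal X$;
\item[(c)] $h$ is orthogonal to $n(x,\cdot)$ for every $x\in A_o$.
\end{enumerate}
Indeed, (a) gives $\ip h{T_Kh}=0$, which implies (b) because $K$ is nonnegative definite. Clearly (b) implies (c). Finally, (c) gives $\int K_o^2(T_Kh)^2d\mu=0$, which implies (a).

If $h$ satisfies (b), it is orthogonal to the numerator of $R(\cdot,y')$, so $hR(\cdot,y')$ satisfies (c). By iteration, $hK_o$ is orthogonal to every polynomial in the functions $R(\cdot,y')$. It suffices to show that these functions separate the points of $A_o$. A countable subfamily then does so too, and generates the Borel sets, so that $h=0$.

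Suppose that $R(y,\cdot)=R(y',\cdot)$. Put $f=K_y/n(o,y)-K_{y'}/n(o,y')$ and $g=K_o^3f$. Then
\[
\ip g{T_Kg}=R(y,y)-2R(y,y')+R(y',y')=0 .
\]
So $T_Kg=0$, and hence $\int K_o^3f^2d\mu=\ip gf=0$. Thus $f$ vanishes on $A_o$. Evaluating it at $y$ and $y'$ gives $K(y,y')=1$, so $y=y'$.

\paragraph{Step 2: the zeros of $K$.}
Suppose that $K(x,x')>0$. For $y\in Y=A_x\cup A_{x'}$, both $N_K(x,y,y,y)$ and $N_K(x',y,y,y)$ are positive. Let $k_y$ and $k'_y$ be $K_y$ divided by their respective cube roots. The identity for $f_7$ says that $(k_y)$ has the same third moments under $K_x\mu$ as $(k'_y)$ has under $K_{x'}\mu$.

Apply Lemma \ref{third} with $u_1=x$ and $u_2=x'$. By Step 1, $\mathcal W$ and $\mathcal W'$ are the whole $L^2$ spaces. Since $s_2'>0$ almost everywhere for $K_{x'}\mu$, the lemma shows that $K_{x'}>0$ almost everywhere on $A_x$. By symmetry, $A_x$ and $A_{x'}$ agree up to a null set.

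The relation $K(x,x')>0$ generates a partition of $\mathcal X$ into countably many open classes $\mathcal X_i$. Each class is covered by countably many of the sets $A_x$, and these all agree up to null sets. Hence $K_x>0$ almost everywhere on $\mathcal X_i$, for every $x\in\mathcal X_i$.

\paragraph{Step 3: the zeros of $r$.}
On a class $\mathcal X_i$, the identities for $f_6$ and $f_7$ give \textbf{P2} and \textbf{P3} for $K$. By Proposition \ref{core}, $K$ has the form \eqref{dc} there, and the law of $z$ is equivalent to a Gaussian measure $Q$ of full support. For $o\in\mathcal X_i$, countably many of the ratios $K_y/K_o$ separate the points of $A_o$. So $z$ generates the Borel sets of $\mathcal X_i$, up to null sets. Regard $z$ and $\eta$ as functions on $\Z_i=\phi^{-1}(\mathcal X_i)$.

We have $T^2h(x)=\ip{Tr_x}h$, and the range of $T^2$ is dense in $\V$. So every element of $\V$ vanishes on $\{\omega=0\}$, and elsewhere is $\sqrt\omega$ times a function of $\phi$. This applies to $r_y$ for almost every $y$. In particular, $\{r_y=0\}\cap\Z_i$ is determined by $z$.

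Take such a $y$ for which the identity for $f_8$ holds, and suppose that $r_y$ does not vanish almost everywhere on $\Z_i$. Let $\sigma$ be the image under $z$ of the measure $r_y\eta^3e^{-3|z|^2/2}\omega^3p$ on $\Z_i$. Up to factors that each depend on one root, $J(x_1,x_2,x_3,y)$ is the Laplace transform of $\sigma$ at $z(x_1)+z(x_2)+z(x_3)$. By the identity for $f_8$ and continuity, all third differences of the logarithm of this transform vanish. The logarithm is therefore quadratic on every line, so $\sigma$ is a multiple of a Gaussian measure. As $\sigma$ is absolutely continuous with respect to $Q$, it is equivalent to $Q$ by \textbf{G3}. Hence $r_y>0$ almost everywhere on $\Z_i$.

By symmetry, on each $\Z_i\times\Z_j$ the function $r$ is either almost everywhere positive or almost everywhere zero. If it is positive on both $\Z_i\times\Z_j$ and $\Z_i\times\Z_l$, then $K>0$ almost everywhere on $\Z_j\times\Z_l$, so $j=l$. Each class is thus linked only to itself or only to one other class, as required.
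\end{proof}

\subsection{Proof of Theorem \ref{thm3}}\label{proof3}
Let $t_1$ denote the densities of the Gaussian LPM with $d=\tau=1$ and the given $\rho$. The hypothesis says that $t(H)=\tau^{e(H)}t_1(H)^d$. Since $e(H_i)=e(H_i^*)$ and $t_1(H_i)=t_1(H_i^*)$, all eight equations hold. In the version with $15$ nodes, the first five hold.

Let $H$ be a graph with at most five nodes. Let $f_H(x)$ be the rooted density of the graph obtained by joining a root $x$ to every node of $H$, and put $\tilde f_H(x)=N(x)^{v(H)}$. In the model with densities $t_1$, equation \eqref{complete} gives $f_H=\det(I+\rho'L_H)^{-1/2}\tilde f_H$, where $\rho'=\rho/(1+\rho)$. So in that model the three numbers
\[
\int\tilde f_H^2,\qquad\int f_H\tilde f_H,\qquad\int f_H^2
\]
are in geometric progression. They are densities of graphs with at most $11$ nodes. By the hypothesis, they are also in geometric progression in the given LVM, with ratio
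\[
c_H=\tau^{e(H)}\det(I+\rho'L_H)^{-d/2}.
\]
Hence $\int(f_H-c_H\tilde f_H)^2=0$, that is,
\begin{equation}\label{ego}
f_H(x)=c_H\,N(x)^{v(H)}\qquad\text{for almost every }x.
\end{equation}

When $H$ is an edge, \eqref{ego} excludes bipartite components in Proposition \ref{components}. Under \textbf{A2} that proposition is not needed, as there is a single positive component. In either case, each component, with its normalised measure, is a positive LVM satisfying \textbf{P1}-\textbf{P3} and \eqref{ego}. By Theorem \ref{thm1}, it satisfies \textbf{A4}.

Fix a component. Let $\rho_k$ be the nonzero eigenvalues of the covariance of $Q$, and put $\rho_k'=\rho_k/(1+\rho_k)$. If $H$ has degrees $d_u\le4$, then \eqref{complete} and \eqref{ego} give
\begin{equation}\label{compare}
\prod_u\frac{M_{d_u+1}}{M_1}\ \prod_k\det(I+\rho_k'L_H)^{-1/2}=c_H .
\end{equation}
Define
\[
m_j=\log\frac{M_{j+1}}{M_1}-\frac j2\log\tau,\qquad
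\delta(\ell)=\frac12\sum_k\log(1+\ell\rho_k')-\frac d2\log(1+\ell\rho').
\]
Equation \eqref{compare} says that $\sum_um_{d_u}$ equals the sum of $\delta$ over the eigenvalues of $L_H$. For the complete graph and the star on $j+1$ nodes, with $1\le j\le4$, this reads
\begin{equation}\label{cliques}
(j+1)m_j=j\,\delta(j+1),\qquad m_j+jm_1=(j-1)\delta(1)+\delta(j+1).
\end{equation}
Eliminating $m_j$ gives $\delta(j+1)=(j+1)\{jm_1-(j-1)\delta(1)\}$, which also holds trivially for $j=-1$ and $j=0$. So $\delta$ agrees with a quadratic polynomial on $\{0,\dots,5\}$, and its three third differences there vanish. With $\epsilon_k=1/\rho_k'$ and $\epsilon_*=1/\rho'$, this means that
\begin{equation}\label{cheb}
\sum_kh_j(\epsilon_k)=d\,h_j(\epsilon_*),\qquad j=0,1,2,
\end{equation}
where
\[
h_j(\epsilon)=\log\frac{(\epsilon+j+3)(\epsilon+j+1)^3}{(\epsilon+j+2)^3(\epsilon+j)},\qquad
h_j'(\epsilon)=-6\prod_{i=0}^3\frac1{\epsilon+j+i}.
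\]
Each $h_j$ is positive on $(0,\infty)$ and tends to zero at infinity. The derivatives $h_j'$ are linearly independent, as their poles show.

Choose a nontrivial linear combination $h$ of $h_0,h_1,h_2$ with $h(\epsilon_*)=h'(\epsilon_*)=0$. Then $h'$ is a nonzero polynomial of degree at most two, divided by $\prod_{i=0}^5(\epsilon+i)$. By Rolle's theorem it has a second zero in $(\epsilon_*,\infty)$. Both zeros are therefore simple, and there are no others. Since $h$ vanishes at $\epsilon_*$ and at infinity, it has one strict sign on $(0,\infty)\setminus\{\epsilon_*\}$.

By \eqref{cheb}, $\sum_kh(\epsilon_k)=0$, so every $\rho_k$ equals $\rho$. The case $j=0$ of \eqref{cheb} then shows that there are exactly $d$ of them. In particular, $d$ is an integer. Now $\delta=0$, and \eqref{cliques} gives $m_1=m_2=0$. Therefore
\[
\int\eta\,(\eta-\sqrt\tau)^2\,dp=M_3-2\sqrt\tau M_2+\tau M_1=0,
\]
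so $\eta=\sqrt\tau$. The component is thus the Gaussian LPM with parameters $d$, $\tau$ and $\rho$.

Finally, let the components have masses $p_i$, so that $\sum_ip_i\le1$. Applying \eqref{det} to a single edge gives $\sum_ip_i^2=1$. Hence there is one component, and it has full measure. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}
Aliakbarisani, R., M. Bogu\~n\'a, and M. \'A. Serrano. 2025. ``Clustering does not always imply latent geometry.'' arXiv:2503.05369.

Bickel, P. J., A. Chen, and E. Levina. 2011. ``The method of moments and degree distributions for network models.'' \emph{Annals of Statistics} 39: 2280--2301.

Bogachev, V. I. 1998. \emph{Gaussian Measures}. American Mathematical Society.

Bubeck, S., J. Ding, R. Eldan, and M. Z. R\'acz. 2016. ``Testing for high-dimensional geometry in random graphs.'' \emph{Random Structures and Algorithms} 49: 503--532.

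Carron, G., and D. Tewodrose. 2022. ``A rigidity result for metric measure spaces with Euclidean heat kernel.'' \emph{Journal de l'\'Ecole polytechnique, Math\'ematiques} 9. arXiv:1912.10759.

Chatterjee, S., and P. Diaconis. 2013. ``Estimating and understanding exponential random graph models.'' \emph{Annals of Statistics} 41: 2428--2461.

Chung, F. R. K., R. L. Graham, and R. M. Wilson. 1989. ``Quasi-random graphs.'' \emph{Combinatorica} 9: 345--362.

Cooper, J. W., D. Kr\'al', and T. L. Martins. 2018. ``Finitely forcible graph limits are universal.'' \emph{Advances in Mathematics} 340: 819--854.

Gao, C., and J. Lafferty. 2017. ``Testing for global network structure using small subgraph statistics.'' arXiv:1710.00862.

Hoff, P. D., A. E. Raftery, and M. S. Handcock. 2002. ``Latent space approaches to social network analysis.'' \emph{Journal of the American Statistical Association} 97: 1090--1098.

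Hunter, D. R., S. M. Goodreau, and M. S. Handcock. 2008. ``Goodness of fit of social network models.'' \emph{Journal of the American Statistical Association} 103: 248--258.

Krioukov, D. 2016. ``Clustering implies geometry in networks.'' \emph{Physical Review Letters} 116: 208302.

Krivitsky, P. N., M. S. Handcock, A. E. Raftery, and P. D. Hoff. 2009. ``Representing degree distributions, clustering, and homophily in social networks with latent cluster random effects models.'' \emph{Social Networks} 31: 204--213.

Lov\'asz, L., and V. T. S\'os. 2008. ``Generalized quasirandom graphs.'' \emph{Journal of Combinatorial Theory, Series B} 98: 146--163.

Lov\'asz, L., and B. Szegedy. 2006. ``Limits of dense graph sequences.'' \emph{Journal of Combinatorial Theory, Series B} 96: 933--957.

Lov\'asz, L., and B. Szegedy. 2011. ``Finitely forcible graphons.'' \emph{Journal of Combinatorial Theory, Series B} 101: 269--301.

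Lubold, S., A. G. Chandrasekhar, and T. H. McCormick. 2023. ``Identifying the latent space geometry of network models through analysis of curvature.'' \emph{Journal of the Royal Statistical Society, Series B} 85: 240--292.

P\'al, J. 1914. ``Zwei kleine Bemerkungen.'' \emph{T\^ohoku Mathematical Journal} 6: 42--43.

Rastelli, R., N. Friel, and A. E. Raftery. 2016. ``Properties of latent variable network models.'' \emph{Network Science} 4: 407--432. arXiv:1506.07806.

Zhang, J. 2026. ``Real-analytic finitely forcible kernels.'' arXiv:2608.22778.
\par\endgroup

\end{document}
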